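# A short proof of the asymptotic properties of Monte Carlo methods for linear-quadratic elliptic control under uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear-quadratic control of a random elliptic PDE over a bounded convex set, Römisch and Surowiec proved that the integrands and their derivatives form Donsker classes, that Monte Carlo optimal values and solutions converge in mean at the rate $O(n^{-1/2})$, and that the optimal values are asymptotically normal. We derive all these assertions from one moment estimate for finite random matrices. The proof requires bounded measurable data and uniform ellipticity. It needs no smoothness in the random parameter and no restriction on its dimension.

## 1 Introduction

The main theorem of (Römisch-Surowiec 23, 24) concerns data that depend on a $d$-dimensional parameter and have $k>d/2$ bounded derivatives with respect to it. Its proof differentiates the inverse elliptic operator $k$ times and then applies the Kolmogorov-Tikhomirov entropy bound, the maximal inequality and central limit theorem under bracketing, stability estimates, Hadamard directional differentiability of the infimum, and the functional delta theorem. We know of no other proof of the whole theorem.

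The rate for solutions has a short proof based on strong convexity (Milz 23), and Lemma 1 below adapts that argument. Since it examines the gradient at a single control, it does not give the Donsker property. For control of ordinary differential equations, functional limit theorems have been obtained from entropy bounds in the control variable (Javeed-Milz 26, Aronna-Machado-Sierra 26). The latter paper also obtains limit theorems for empirical Hessians as Hilbert-Schmidt operators.

Here we use the fact that, up to constants, all integrands and their derivatives are values of one random bilinear form. We bound the empirical process of this form by expanding the trace of a matrix power and counting terms. The Donsker property then follows from the Arzelà-Ascoli theorem, and the other assertions from strong convexity. No parameter derivatives, entropy numbers, chaining or delta theorem occur.

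Counting terms in a trace is the classical moment method (Wigner 55). Our estimate is modelled on the fact that Schatten classes of finite exponent at least 2 have type 2 (Tomczak-Jaegermann 74) and therefore obey the central limit theorem (Hoffmann-Jørgensen/Pisier 76). Neither result is invoked. Beyond basic measure and Hilbert space theory, we use only the min-max principle, Hölder's inequality for matrices, the theorems of Arzelà-Ascoli and Prokhorov, and the finite-dimensional central limit theorem.

## 2 PDE constrained optimization under uncertainty

Fix a bounded domain $D\subset\mathbb R^m$. Put $H=L^2(D)$ and $V=H_0^1(D)$ with norm $\|\nabla u\|_H$, and write $\|\cdot\|_\star$ for the norm of the dual space $V^\star$. The parameter $\xi$ ranges over a metric space $\Xi$ with Borel probability measure $\mathbb P$.

**Assumption (A):** The functions $b_{ij},g:D\times\Xi\to\mathbb R$ are measurable, and the $b_{ij}$ are essentially bounded. There are constants $\gamma,\Gamma>0$ such that, for $\mathbb P$-a.e. $\xi$ and a.e. $x$,

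$$\sum_{i,j=1}^m b_{ij}(x,\xi)\eta_i\eta_j\ge\gamma|\eta|^2\quad(\eta\in\mathbb R^m),\qquad g(\xi):=g(\cdot,\xi)\in H,\qquad \|g(\xi)\|_\star\le\Gamma .$$

We assume (A) throughout and remove a $\mathbb P$-null set from $\Xi$ so that the bounds hold for every $\xi$. By the Lax-Milgram lemma, the operator $A(\xi):V\to V^\star$ given by

$$\langle A(\xi)u,v\rangle=\int_D\sum_{i,j=1}^m b_{ij}(x,\xi)\,\partial_iu\,\partial_jv\,\mathrm dx$$

has an inverse of norm at most $1/\gamma$. For $z\in H$, the state $A(\xi)^{-1}(z+g(\xi))$ is measurable in $\xi$, because it is the limit of its Galerkin approximations.

**Stochastic optimization problem:** Let $\alpha>0$ and $\widetilde u\in H$, and let $Z_{\rm ad}\subset H$ be nonempty, closed, convex and bounded. For a Borel probability measure $\mathbb Q$ on $\Xi$, write $\mathbb Q\varphi=\int\varphi\,\mathrm d\mathbb Q$ and consider

$$v(\mathbb Q)=\min_{z\in Z_{\rm ad}}\mathbb Qf(z,\cdot),\qquad f(z,\xi)=\frac12\|A(\xi)^{-1}(z+g(\xi))-\widetilde u\|_H^2+\frac\alpha2\|z\|_H^2 .$$

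The two function classes of Römisch and Surowiec are

$$\mathfrak F_{\rm mi}=\{f(z,\cdot):z\in Z_{\rm ad}\},\qquad \mathfrak F_{\rm di}=\{f_z'(z,\cdot)(h):z\in Z_{\rm ad},\ \|h\|_H\le1\}.$$

For a class $\mathfrak F$ we set $d_{\mathfrak F}(\mathbb Q,\mathbb P)=\sup_{\varphi\in\mathfrak F}|\mathbb Q\varphi-\mathbb P\varphi|$.

## 3 Existence and quantitative stability

The objective is a continuous quadratic functional. Expanding the squares gives

$$\mathbb Qf(z+h,\cdot)\ge\mathbb Qf(z,\cdot)+\mathbb Qf_z'(z,\cdot)(h)+\frac\alpha2\|h\|_H^2\qquad(z,h\in H).\tag{1}$$

It therefore has exactly one minimizer $z(\mathbb Q)$ on $Z_{\rm ad}$, and every minimizing sequence converges to it. We abbreviate $\bar z=z(\mathbb P)$.

**Lemma 1:** With $\delta=d_{\mathfrak F_{\rm di}}(\mathbb Q,\mathbb P)$ we have

$$\|z(\mathbb Q)-\bar z\|_H\le\frac{2\delta}{\alpha},\qquad 0\le\mathbb Qf(\bar z,\cdot)-v(\mathbb Q)\le\frac{\delta^2}{2\alpha}.$$

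*Proof.* Let $h=z(\mathbb Q)-\bar z$. Optimality of $\bar z$ gives $\mathbb Pf_z'(\bar z,\cdot)(h)\ge0$, so $\mathbb Qf_z'(\bar z,\cdot)(h)\ge-\delta\|h\|_H$. By (1),

$$0\ \ge\ v(\mathbb Q)-\mathbb Qf(\bar z,\cdot)\ \ge\ -\delta\|h\|_H+\frac\alpha2\|h\|_H^2\ \ge\ -\frac{\delta^2}{2\alpha}.$$

This chain contains both claims. ∎

## 4 Properties of the integrands

Let $(e_j)_{j\ge1}$ be an orthonormal basis of $H$ consisting of eigenfunctions of the Dirichlet Laplacian, with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$. Then $(\lambda_j^{-1/2}e_j)$ is an orthonormal basis of $V$, and so $\|z\|_\star^2=\sum_j\lambda_j^{-1}(z,e_j)_H^2$. With $t_0=1$ and $t_j=\lambda_j^{-1/2}$ for $j\ge1$, we have

$$\tau:=\sum_{j\ge0}t_j^{2m}<\infty.\tag{2}$$

Indeed, by the min-max principle $\lambda_j$ is at least the $j$th Dirichlet eigenvalue of a cube containing $D$. The eigenvalues of the cube are a fixed multiple of $|\nu|^2$, $\nu\in\mathbb N^m$, and $\sum_\nu|\nu|^{-2m}<\infty$.

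We identify $y=(y_0,z)\in\mathbb R\times H$ with the sequence $(y_0,(z,e_1)_H,(z,e_2)_H,\dots)\in\ell^2$ and denote its norm by $\|y\|$. The operator $T=\operatorname{diag}(t_0,t_1,\dots)$ satisfies $\|Ty\|^2=y_0^2+\|z\|_\star^2$. Define

$$S(\xi)y=A(\xi)^{-1}(z+y_0g(\xi))-y_0\widetilde u,\qquad q_{y,w}(\xi)=(S(\xi)y,S(\xi)w)_H .$$

Thus $q_{y,w}(\xi)$ is symmetric and bilinear in $y,w\in\ell^2$. Let $K$ be a closed ball in $\ell^2$ about the origin that contains $\{1\}\times Z_{\rm ad}$.

**Lemma 2:** Every function in $\mathfrak F_{\rm mi}\cup\mathfrak F_{\rm di}$ differs by a constant from some $q_{y,w}$ with $y,w\in K$. Moreover, there is $\kappa>0$ with

$$|q_{y,w}(\xi)|\le\kappa\|Ty\|\,\|Tw\|\qquad(y,w\in\ell^2,\ \xi\in\Xi).\tag{3}$$

*Proof.* The first claim follows from

$$f(z,\cdot)=q_{(1,z),\frac12(1,z)}+\frac\alpha2\|z\|_H^2,\qquad f_z'(z,\cdot)(h)=q_{(1,z),(0,h)}+\alpha(z,h)_H .$$

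With $c=\gamma^{-1}\lambda_1^{-1/2}$, Poincaré's inequality gives

$$\|S(\xi)y\|_H\le c\|z\|_\star+(c\Gamma+\|\widetilde u\|_H)|y_0| .$$

The right-hand side is at most a constant times $\|Ty\|$, which proves (3). ∎

## 5 Monte Carlo approximations

Let $(\xi_i)$ be an independent sample from $\mathbb P$ on a probability space $(\Omega,\mathcal F,P)$, and put

$$\mathbb P_n=\frac1n\sum_{i=1}^n\delta_{\xi_i},\qquad\mathbb G_n=\sqrt n\,(\mathbb P_n-\mathbb P).$$

The value $v(\mathbb P_n)$ is measurable, being an infimum over a fixed dense sequence in $Z_{\rm ad}$. The first $1/l$-optimal member of that sequence is measurable and tends to $z(\mathbb P_n)$ as $l\to\infty$. Hence $z(\mathbb P_n)$ is measurable too.

The central estimate is stated in the norm $\|y\|_\circ=\|T^{1/2}y\|$. One half of each factor $T$ in (3) will make a trace finite, and the other half will provide compactness.

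We need Hölder's inequality for square matrices (Simon 05, Chapter 2). If $\|C\|_r$ is the $\ell^r$-norm of the singular values of $C$ and $\|B\|$ is the spectral norm, then

$$|\operatorname{tr}(C_1\cdots C_r)|\le\|C_1\|_r\cdots\|C_r\|_r,\qquad\|CB\|_r\le\|C\|_r\|B\|.\tag{4}$$

**Proposition 3:** There are random variables $M_n\ge0$ with $\mathbb E[M_n^{2m}]\le(2\kappa m)^{2m}\tau$ for all $n$, such that

$$|\mathbb G_nq_{y,w}|\le M_n\|y\|_\circ\|w\|_\circ\qquad(y,w\in\ell^2).\tag{5}$$

*Proof.* First restrict $y,w$ to the coordinates $0,\dots,N$, so that $T$ is an invertible diagonal matrix. The identities

$$q_{y,w}(\xi_i)-\mathbb Pq_{y,w}=(Ty)^\top B_i\,(Tw)$$

define independent symmetric random matrices $B_i$ with mean zero. By (3), $\|B_i\|\le2\kappa$. The best constant in (5) on this subspace is the spectral norm of the symmetric matrix

$$Y_N=n^{-1/2}\sum_{i=1}^nT^{1/2}B_iT^{1/2},$$

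and

$$\|Y_N\|^{2m}\le\operatorname{tr}Y_N^{2m}=n^{-m}\sum_{i_1,\dots,i_{2m}=1}^n\operatorname{tr}(TB_{i_1}\cdots TB_{i_{2m}}).$$

If some index $i$ occurs exactly once in a term, that term is linear in $B_i$ and has mean zero by independence. Each remaining tuple takes at most $m$ distinct values, so it factors as a map $\{1,\dots,2m\}\to\{1,\dots,m\}\to\{1,\dots,n\}$. There are thus at most $m^{2m}n^m$ remaining terms. By (2) and (4), each has absolute value at most $(2\kappa)^{2m}\tau$. Consequently

$$\mathbb E\big[\|Y_N\|^{2m}\big]\le(2\kappa m)^{2m}\tau .$$

The best constants $\|Y_N\|$ are nondecreasing in $N$ and bounded by $2\kappa\sqrt n\,\|T\|$. Their limit $M_n$ satisfies the moment bound by monotone convergence. Inequality (5) holds for finitely supported $y,w$, and it extends to $\ell^2$ because both sides are continuous. ∎

Recall that a class $\mathfrak F$ is $\mathbb P$-Donsker when $(\mathbb G_n\varphi)_{\varphi\in\mathfrak F}$ converges in distribution in $\ell^\infty(\mathfrak F)$ to a tight centered Gaussian process $\mathbb G$ with $\mathbb E[\mathbb G\varphi\,\mathbb G\psi]=\operatorname{Cov}_{\mathbb P}(\varphi,\psi)$.

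**Corollary 4:** Let $\mathfrak F$ be $\mathfrak F_{\rm mi}$ or $\mathfrak F_{\rm di}$. Then $\mathfrak F$ is $\mathbb P$-Donsker, and $\mathbb E[d_{\mathfrak F}(\mathbb P_n,\mathbb P)^2]\le C/n$ with $C$ independent of $n$.

*Proof.* Equip $K$ with the norm $\|\cdot\|_\circ$. Since $t_j\to0$, the operator $T^{1/2}$ is compact, so $K$ is a compact metric space. By (5), $W_n(y,w)=\mathbb G_nq_{y,w}$ defines an element of $C(K\times K)$. It is measurable because point evaluations generate the Borel $\sigma$-field of this separable Banach space.

For each $R>0$, the bilinear forms bounded by $R\|y\|_\circ\|w\|_\circ$ are uniformly bounded and equi-Lipschitz on $K\times K$. By Arzelà-Ascoli they form a relatively compact subset of $C(K\times K)$. This set contains $W_n$ unless $M_n>R$, an event of probability at most $(2\kappa m/R)^{2m}\tau$. Hence $(W_n)$ is tight.

The finite-dimensional distributions of $W_n$ converge by the classical central limit theorem. By Prokhorov's theorem, $W_n$ therefore converges in distribution in $C(K\times K)$ to a tight centered Gaussian element with the same covariance.

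For each $\varphi\in\mathfrak F$, choose $y_\varphi,w_\varphi\in K$ as in Lemma 2. Since $\mathbb G_n$ annihilates constants,

$$\mathbb G_n\varphi=W_n(y_\varphi,w_\varphi).$$

The map $W\mapsto(W(y_\varphi,w_\varphi))_{\varphi\in\mathfrak F}$ is a linear contraction from $C(K\times K)$ into $\ell^\infty(\mathfrak F)$. The continuous mapping theorem now gives the Donsker property. Finally, $\sqrt n\,d_{\mathfrak F}(\mathbb P_n,\mathbb P)\le M_n\max_{y\in K}\|y\|_\circ^2$ by (5), and $\mathbb E[M_n^2]$ is bounded in $n$. ∎

## 6 Main result

**Theorem 5:** Let (A) hold, let $\alpha>0$ and $\widetilde u\in H$, and let $Z_{\rm ad}\subset H$ be nonempty, closed, convex and bounded. Then $\mathfrak F_{\rm mi}$ and $\mathfrak F_{\rm di}$ are $\mathbb P$-Donsker,

$$\mathbb E\big[|v(\mathbb P_n)-v(\mathbb P)|\big]=O(n^{-1/2}),\qquad\mathbb E\big[\|z(\mathbb P_n)-z(\mathbb P)\|_H\big]=O(n^{-1/2}),$$

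and

$$\sqrt n\,\big(v(\mathbb P_n)-v(\mathbb P)\big)\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad\sigma^2=\operatorname{Var}_{\mathbb P}f(z(\mathbb P),\cdot)=\mathbb E\big[(\mathbb Gf(z(\mathbb P),\cdot))^2\big].$$

*Proof.* The Donsker property is part of Corollary 4. Combining the moment bound there with Lemma 1 for $\mathbb Q=\mathbb P_n$ gives

$$\mathbb E\big[\|z(\mathbb P_n)-\bar z\|_H\big]\le\frac{2\sqrt C}{\alpha\sqrt n}$$

and

$$\sqrt n\,\big(v(\mathbb P_n)-v(\mathbb P)\big)=\mathbb G_nf(\bar z,\cdot)-R_n,\qquad R_n\ge0,\qquad\mathbb E[R_n]\le\frac{C}{2\alpha\sqrt n},$$

where $R_n=\sqrt n\,(\mathbb P_nf(\bar z,\cdot)-v(\mathbb P_n))$. The variable $\mathbb G_nf(\bar z,\cdot)$ has mean zero and variance $\sigma^2$, so

$$\mathbb E\big[|v(\mathbb P_n)-v(\mathbb P)|\big]\le\frac{\sigma}{\sqrt n}+\frac{C}{2\alpha n}.$$

It also converges in distribution to $\mathcal N(0,\sigma^2)$, while $R_n\to0$ in probability. This proves the last assertion. ∎

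**Remark:** Theorem 5 contains the main theorem of (Römisch-Surowiec 23) in every spatial dimension $m$. That theorem assumes uniform ellipticity, a bounded convex set $\Xi\subset\mathbb R^d$ with $\Xi\subseteq\operatorname{cl}\operatorname{int}\Xi$, and continuous $\xi$-derivatives of $b_{ij}$ and $g$ up to an order $k>d/2$, all measurable and essentially bounded on $D\times\Xi$. Ellipticity and the bounds of order zero already imply (A). The conclusions are the same.

## 7 Conclusions

- The PDE enters the probabilistic argument only through the energy estimate (3) and the eigenvalue bound (2). The spatial dimension determines the power $2m$ in the trace, and the parameter dimension plays no role.
- Under (A), the Donsker property, both rates and the central limit theorem also hold for data that are discontinuous in $\xi$, and for parameter sets that are unbounded or infinite-dimensional.
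- The proof relies on the integrand being quadratic in the control. It makes no assertion about nonlinear state equations or coefficients that are not uniformly elliptic.

## References

M. S. Aronna, J. M. Machado and O. Sierra Fonseca: Asymptotic analysis of sample average approximations for optimal control problems with uncertain dynamics, arXiv:2611.21831 (2026).

J. Hoffmann-Jørgensen and G. Pisier: The law of large numbers and the central limit theorem in Banach spaces, *The Annals of Probability* 4 (1976), 587–599.

A. Javeed and J. Milz: Statistical inference for scenario-based dynamic optimization under uncertainty, arXiv:2607.14965 (2026).

J. Milz: Sample average approximations of strongly convex stochastic programs in Hilbert spaces, *Optimization Letters* 17 (2023), 471–492; arXiv:2104.05114.

W. Römisch and T. M. Surowiec: Asymptotic properties of Monte Carlo methods for PDE constrained optimization under uncertainty, Workshop *Frontiers of Stochastic Optimization and its Applications in Industry*, WIAS Berlin, May 2023.

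W. Römisch and T. M. Surowiec: Asymptotic properties of Monte Carlo methods in elliptic PDE-constrained optimization under uncertainty, *Numerische Mathematik* 156 (2024); arXiv:2106.06347.

B. Simon: *Trace Ideals and Their Applications*, second edition, American Mathematical Society, Providence, 2005.

N. Tomczak-Jaegermann: The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$ $(1\le p<\infty)$, *Studia Mathematica* 50 (1974), 163–182.

E. P. Wigner: Characteristic vectors of bordered matrices with infinite dimensions, *Annals of Mathematics* 62 (1955), 548–564.
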